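# Lower Bounds and a Trichotomy for Unit-Gain Adaptive Fuzzy Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kumar, Stoll, and Stoll bounded the filtering errors of a Sugeno fuzzy model by its disturbances, with gain one, in the performance measure generated by any continuous strictly increasing function $\phi$. Their bound contains data-dependent weights. We find the order of the smallest additive excess error when these weights are removed. The model has $K$ rules with fixed overlapping membership functions, the signals lie in a known interval, and the horizon is $T\ge K$. For one $\phi$ that is Lipschitz near the ends of the interval, the order is $\sqrt{KT}\,\omega(\sqrt{K/T})$, where $\omega$ is its modulus of continuity. If one filter must serve finitely many real-analytic $\phi$ with positive derivatives, only three orders occur: $K$, $K+\ln T$, and $\sqrt{KT}$, according as an explicit curvature index is below, equal to, or above one. A filter that fixes its consequents before seeing the input has linear excess error for any two such measures that are not proportional.**

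***Index Terms*—Adaptive filtering, Bregman divergences, lower bounds, robustness, Sugeno fuzzy models.**

## I. INTRODUCTION

Different users of a filtered signal may price its errors differently. A worst-case guarantee is therefore most useful when it holds in the user's own performance measure, or in several measures at once. This study determines what such guarantees cost for fuzzy models.

A zero-order Sugeno model with $K$ rules describes the data by
$$y(j)=G_j^T\alpha^*+v_j,\qquad j=1,\dots,T.$$
The regressor $G_j=G(x(j))$ is the probability vector of rule strengths, $\alpha^*$ contains the consequents, and $v_j$ is an arbitrary disturbance. A filter outputs an estimate $\hat y_j$ of $G_j^T\alpha^*$ before seeing $y(j)$.

For a continuous strictly increasing $\phi:\mathbb R\to\mathbb R$, Kumar, Stoll, and Stoll [1] use the measure
$$P_\phi(y,z)=\int_y^z(\phi(u)-\phi(y))\,du .$$
For algorithms with error nonlinearity $\phi$ and output $\hat y_j=G_j^T\hat\alpha_{j-1}$, they prove
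$$\sum_j\mu_j^aP_\phi(\hat y_j,G_j^T\alpha^*)\le\sum_j\mu_j^aP_\phi(y(j),G_j^T\alpha^*)+d_q(\alpha^*,\hat\alpha_0),\tag{1}$$
where the last term does not depend on $T$.

The weights $\mu_j^a$ depend on the data and can cancel the effect of $\phi$. Suppose, for instance, that $\phi(0)=0$ and $0<c_1\le\phi'\le c_2$, and put $e_j=y(j)-\hat y_j$. The learning rate $c_1e_j/(c_2\phi(e_j))$ is admissible in [1] for $p=2$, and it turns the algorithm into plain LMS. So LMS satisfies (1) for all these $\phi$ at once. We ask how much of (1) survives when all samples have equal weight.

For squared error, the unweighted bound is the $H^\infty$ property of LMS [2]. Kivinen, Warmuth, and Hassibi [3] extended it to $p$-norms and to one transfer function of bounded slope; theirs is the closest earlier result. The minimax theorem of [4] also treats one loss at a time, and it measures errors and disturbances differently.

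Simultaneous guarantees are known in prediction. Finitely many mixable proper losses allow bounded regret against finitely many experts [5], and large classes of losses allow near-optimal regret [6], [7]. There the loss is incurred against the observation. In filtering it is incurred against the hidden signal, and the outcome is different.

To our knowledge, the following questions have remained open.

1) For which $\phi$ can the weights be removed, and what is the cost otherwise?
2) When can one filter satisfy the unweighted bound for several $\phi$?
3) Can a filter of the form $G_j^T\hat\alpha_{j-1}$ do so?

Section II states the problem and defines three filters. Section III answers the questions in Theorems 1–3, under the regularity assumptions stated there. The main result is Theorem 2. Examples, remarks, and a conclusion follow.

## II. ADAPTIVE FUZZY FILTERS

Fix $a<b$, and let $\alpha^*\in[a,b]^K$ and $y(j)\in[a,b]$. A *filter* is any rule that computes $\hat y_j\in\mathbb R$ from $T$, the past data, and $x(j)$. Its *excess error* is
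$$R(\phi,\alpha^*)=\sum_{j=1}^T\big[P_\phi(\hat y_j,G_j^T\alpha^*)-P_\phi(y(j),G_j^T\alpha^*)\big].$$
For a family $\Phi=\{\phi_1,\dots,\phi_m\}$, the best additive term in the unweighted form of (1) is
$$E_T(\Phi)=\inf_{\text{filters}}\ \sup_{\text{data}}\ \max_{i,\alpha^*}R(\phi_i,\alpha^*).$$

Two rules form an *overlapping pair* if every probability vector supported on them equals $G(x)$ for some $x$. **Throughout, the membership functions are fixed, there are $J\ge K/3$ disjoint overlapping pairs, and $T\ge K\ge2$.** The Appendix checks the overlap condition for the models of [1]. The constants in $O(\cdot)$, $\gtrsim$, and $\asymp$ depend only on $\Phi$, $a$, and $b$.

Let $\Omega'=\phi$. Subtracting $\Omega(z)$ from $P_\phi(y,z)$ does not change $R$, and gives
$$Q(y,z)=y\phi(y)-\Omega(y)-z\phi(y).$$
This function is affine in $z$. It decreases in $y$ for $y<z$ and increases for $y>z$. For differentiable $\phi$, we have $\partial_yQ=\phi'(y)(y-z)$. We write $Q_i$ when $\phi=\phi_i$.

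A *mixture* consists of probabilities $\pi_1,\dots,\pi_m$ and vectors $\alpha_1,\dots,\alpha_m\in[a,b]^K$. We encode it by
$$w_{ika}=\pi_i\frac{b-\alpha_{ik}}{b-a},\qquad w_{ikb}=\pi_i\frac{\alpha_{ik}-a}{b-a}.$$
These vectors $w$ form a polytope $W$. Define
$$L(w,G,y)=\sum_i\pi_iQ_i(y,G^T\alpha_i)=\sum_{i,k}\sum_{z\in\{a,b\}}G^{(k)}w_{ikz}Q_i(y,z),$$
where $G^{(k)}$ is the $k$th entry of $G$, and let
$$B(w,G)=\min_yL(w,G,y).$$
The minimum over $\mathbb R$ is attained in $[a,b]$. The function $L$ is linear in $w$, so $B$ is concave in $w$. Finally, put
$$R_j(w)=\sum_{l\le j}\big[L(w,G_l,\hat y_l)-L(w,G_l,y(l))\big].$$
Then $\max_wR_T(w)=\max_{i,\alpha^*}R(\phi_i,\alpha^*)$.

*1) Gradient filter:* This is a projected form of the algorithm in [3], for one $\phi$. Start at the center $\hat\alpha_0$ of $[a,b]^K$, and set
$$\hat y_j=G_j^T\hat\alpha_{j-1},\qquad\hat\alpha_j=\Pi\big(\hat\alpha_{j-1}+\mu[\phi(y(j))-\phi(\hat y_j)]G_j\big),\tag{2}$$
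where $\Pi$ is the Euclidean projection onto $[a,b]^K$.

*2) Saddle-point filter:* Let each $\phi_i$ be $C^2$ on $[a,b]$ with $\phi_i'>0$. Put $\kappa_i=\phi_i''/\phi_i'$, and let $\kappa_+$ and $\kappa_-$ be their pointwise maximum and minimum. The *curvature index* is
$$\Gamma=\max_{a\le y\le b}\ \frac{(y-a)(b-y)}{b-a}\,\big(\kappa_+(y)-\kappa_-(y)\big).\tag{3}$$
Let $h$ be the increasing map of $[a,b]$ onto $[0,1]$ with
$$\frac{h''}{h'}=\bar\kappa,\qquad\bar\kappa(y)=\frac{(b-y)\kappa_+(y)+(y-a)\kappa_-(y)}{b-a}.$$
Put $s=h(y)$ and $\ell_i(s,z)=Q_i(y,z)$. Differentiating twice in $s$ gives
$$\ell_i''(s,z)=\frac{\phi_i'(y)}{h'(y)^2}\big[1+(\kappa_i(y)-\bar\kappa(y))(y-z)\big].\tag{4}$$
The bracket is at least $1-\Gamma$ for $z=a$ and for $z=b$. Hence **if $\Gamma\le1$, every $L(w,G,\cdot)$ is convex in $s$.** Nonnegativity of this bracket is the convexity criterion for composite losses of Reid and Williamson [8].

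Let $\tilde L(w,G,s)=L(w,G,h^{-1}(s))+s^2/(2T)$ and $\tilde B(w,G)=\min_{0\le s\le1}\tilde L(w,G,s)$. With the regularizer $\Psi$ of Lemma 2, the filter outputs $\hat y_j=h^{-1}(\hat s_j)$, where
$$\hat s_j\in\arg\min_{0\le s\le1}\max_{w\in W}\big[R_{j-1}(w)+\tilde L(w,G_j,s)-\tilde B(w,G_j)-\Psi(w)\big].\tag{5}$$

*3) Matching filter:* This is an instance of herding [9], and it does not depend on $\Phi$:
$$S_j(\tau)=\sum_{l\le j}\big(1_{\{\tau<y(l)\}}-1_{\{\tau<\hat y_l\}}\big)G_l,\qquad\hat y_j\in\arg\max_{a\le y\le b}\int_a^yG_j^TS_{j-1}(\tau)\,d\tau.\tag{6}$$

## III. DETERMINISTIC ANALYSIS

Both sides of the analysis rest on the concavity of $B$. Lemma 1 turns this concavity into a lower bound, using the martingale method of games with incomplete information [10]. Lemma 2 offsets it with a convex regularizer, an idea related to generalized mixability [11].

***Lemma 1:*** Let $w(-N),\dots,w(N)$ be equally spaced points on a segment in $W$. For $0\le n<N$, let $G(n)$ be a regressor of the model, and let
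$$0\le\gamma_n\le B(w(n),G(n))-\tfrac12B(w(n+1),G(n))-\tfrac12B(w(n-1),G(n)).$$
If $T\ge2N^2$, then
$$E_T(\Phi)\ge\frac12\sum_{n=0}^{N-1}(N-n)\gamma_n.\tag{7}$$
Suppose also that all $G(n)$ are supported on one overlapping pair, and that only consequents of this pair vary along the segment. If $T\ge2JN^2$, the right side of (7) may then be multiplied by $J$.

*Proof:* Let $n_j$ be a simple random walk from $0$, stopped at $\pm N$ or at time $2N^2$. Then $w_j=w(n_j)$ is a martingale. Present $G_j=G(n_{j-1})$ if $0\le n_{j-1}<N$, and $G_j=G(0)$ otherwise. Let $y(j)$ minimize $L(w_j,G_j,\cdot)$.

Both $G_j$ and $\hat y_j$ are determined by the walk before step $j$. By linearity of $L$,
$$\mathbb E R_T(w_T)=\sum_j\mathbb E\big[L(w_{j-1},G_j,\hat y_j)-L(w_j,G_j,y(j))\big]\ge\sum_j\mathbb E\big[B(w_{j-1},G_j)-B(w_j,G_j)\big].$$
Every term on the right is nonnegative by concavity. For $j\le2N^2$, the $j$th term is at least $\mathbb E\gamma_{n_{j-1}}$, where $\gamma_n=0$ outside $0\le n<N$.

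The nonnegative function $\psi(n)=2\sum_l(n-l)_+\gamma_l$ has second difference $2\gamma_n$. The sum is therefore at least $\mathbb E\psi(n_{2N^2})$. The walk needs mean time $N^2$ to reach $\pm N$, so Markov's inequality and symmetry give $\Pr(n_{2N^2}=N)\ge1/4$. Some realization of the data thus has $\max_wR_T(w)\ge\psi(N)/4$, which is (7).

For the last claim, copy the construction to all $J$ pairs and run independent walks one after another. The process $w_j$ remains a martingale, and the contributions add. ∎

We apply Lemma 1 twice to the following *sliding segment*. Choose $z_1$ and $r>0$ with $[z_1-2r,z_1+2r]\subset[a,b]$, and put $N=\lfloor\sqrt{T/K}\rfloor$ and $\Delta=r/N$. On one pair, give $\alpha_1$ the entries $z_1+n\Delta-r$ and $z_1+n\Delta+r$. Give $G(n)$ the entries $(1+n/N)/2$ and $(1-n/N)/2$.

Then $G(n)^T\alpha_1$ equals $z_1$ at $w(n)$ and $z_1\pm\Delta$ at $w(n\pm1)$. Also $2JN^2\le T$ and $N\ge\frac12\sqrt{T/K}$. If all $\gamma_n$ can be taken equal to $g\Delta$, Lemma 1 gives
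$$E_T(\Phi)\ge\frac{JN^2g\Delta}{4}\ge\frac{rg}{24}\sqrt{KT}.\tag{8}$$

***Lemma 2:*** Let the $\phi_i$ be $C^2$ with positive derivatives on $[a,b]$. Suppose that $\Gamma<1$, or that $\Gamma=1$ and the $\phi_i$ are real analytic on $[a,b]$. Then there is a continuous $\Psi$ on $W$ such that $\Psi+\tilde B(\cdot,G)$ is convex for every probability vector $G$. Moreover, $\max\Psi-\min\Psi$ is $O(K)$ in the first case and $O(K+\ln T)$ in the second.

*Proof:* We first find $C\ge1$ and a finite set $\mathcal N\subset\mathbb R^m$, depending only on $\Phi,a,b$, with the following property. For every $s\in[0,1]$, some $\nu\in\mathcal N$ satisfies
$$|\ell_i'(s,z)-\nu_i|\le C\,\ell_i''(s,z)\quad\text{for all }i\text{ and all }z\in\{a,b\}.\tag{9}$$
If $\Gamma<1$, then (4) is bounded away from zero, and $\mathcal N=\{0\}$ suffices.

Let $\Gamma=1$. By compactness, it is enough to obtain (9) near each $s_0=h(y_0)$. The bracket in (4) is affine in $z$ and equals one at $z=y$. So $\ell_i''(s_0,z)$ vanishes for at most one $z\in\{a,b\}$. If it vanishes at $z_0$, take $\nu_i=\ell_i'(s_0,z_0)$; otherwise take $\nu_i=0$. Inequality (9) is then clear near $s_0$ whenever $\ell_i''(s_0,z)>0$.

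It remains to treat $z_0$. On a small interval on either side of $y_0$, each of $\kappa_\pm$ coincides with a single analytic $\kappa_l$. On that side, $\ell_i''(s,z_0)$ is thus either identically zero or comparable to a power of $|s-s_0|$. Integrating from $s_0$ gives (9) in both cases.

Enlarge $C$ so that $\ell_i''\le C$. Let $\chi(0)=\chi'(0)=0$ and $\chi''(u)=1/(|u|+1/T)$, and define
$$\Psi(w)=2C^3\sum_{i,k,z}w_{ikz}\ln w_{ikz}+2(C+1)\sum_{\nu\in\mathcal N}\chi(\nu^T\pi).$$
The first sum lies between $-K\ln(2m)$ and $0$. Since $0\le\chi(u)\le|u|\ln(1+T|u|)$, the second is $O(\ln T)$, and it is zero if $\mathcal N=\{0\}$.

To prove convexity, move along a line $w+t\dot w$ in the relative interior of $W$. Since $\tilde L''\ge1/T$, the minimizer $s(t)$ is Lipschitz. Hence so is $d\tilde B/dt=L(\dot w,G,h^{-1}(s(t)))$. The second derivative of $\tilde B$ vanishes almost everywhere on the set where $s(t)\in\{0,1\}$. Elsewhere, implicit differentiation shows that it equals $-X^2/M$, with
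$$X=\sum_{i,k,z}G^{(k)}\dot w_{ikz}\ell_i'(s,z),\qquad M=\frac1T+\sum_{i,k,z}G^{(k)}w_{ikz}\ell_i''(s,z).$$

Choose $\nu$ as in (9). Stationarity reads $\sum G^{(k)}w_{ikz}\ell_i'(s,z)=-s/T$. Together with (9), it gives
$$|\nu^T\pi|+1/T\le(C+1)M.$$
By (9) and the Cauchy–Schwarz inequality,
$$(X-\nu^T\dot\pi)^2\le C^3M\sum_{i,k,z}\frac{\dot w_{ikz}^2}{w_{ikz}}.$$
Therefore
$$\frac{X^2}{M}\le2C^3\sum_{i,k,z}\frac{\dot w_{ikz}^2}{w_{ikz}}+2(C+1)\chi''(\nu^T\pi)(\nu^T\dot\pi)^2\le\frac{d^2\Psi}{dt^2}.$$
So $\Psi+\tilde B$ is convex in the relative interior, and on all of $W$ by continuity. ∎

***Theorem 1:*** Let $\phi$ be continuous and strictly increasing, and let $0<r<(b-a)/4$. Let $\omega$ and $\omega_r$ be its moduli of continuity on $[a,b]$ and on $[a+2r,b-2r]$. Then
$$\frac r{96}\sqrt{KT}\;\omega_r\big(r\sqrt{K/T}\big)\le E_T(\{\phi\})\le(b-a)\sqrt{KT}\;\omega\big((b-a)\sqrt{K/T}\big).$$
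If $\phi$ is Lipschitz near $a$ and $b$, then $E_T(\{\phi\})\asymp\sqrt{KT}\,\omega(\sqrt{K/T})$. In that case, $E_T$ is bounded in $T$ if and only if $\phi$ is Lipschitz on $[a,b]$.

*Proof:* For one measure, $B(w,G)=-\Omega(G^T\alpha_1)$. On the sliding segment, the gap in Lemma 1 equals
$$\frac12\int_0^\Delta[\phi(z_1+u)-\phi(z_1-u)]\,du\ge\frac\Delta4\big[\phi(z_1+\Delta/2)-\phi(z_1-\Delta/2)\big].$$
Let $z_1$ be the midpoint of two points attaining $\omega_r(\Delta)$. Then (8) with $g=\omega_r(\Delta)/4$ proves the lower bound.

For the upper bound, put $d=(b-a)\sqrt{K/T}$ and $\bar\omega=\omega(d)$, and run (2) with $\mu=d/(2\bar\omega)$. Write $\varepsilon_j=\phi(y(j))-\phi(\hat y_j)$. By the three-point identity used in [1],
$$R(\phi,\alpha^*)=\sum_j\big[\varepsilon_jG_j^T(\alpha^*-\hat\alpha_{j-1})-P_\phi(y(j),\hat y_j)\big].$$
Projection does not increase the distance to $\alpha^*$, and $\|G_j\|_2\le1$. Expanding $\|\alpha^*-\hat\alpha_j\|_2^2$ and summing gives
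$$R\le\frac{K(b-a)^2}{8\mu}+\sum_j\Big[\frac\mu2\varepsilon_j^2-P_\phi(y(j),\hat y_j)\Big].$$

At distance $u$ from $\hat y_j$, the integrand defining $P_\phi(y(j),\hat y_j)$ has magnitude at least $|\varepsilon_j|-\bar\omega(1+u/d)$. Integrating the positive part yields $P_\phi(y(j),\hat y_j)\ge\mu(|\varepsilon_j|-\bar\omega)_+^2$. Each bracket is therefore at most $\mu\bar\omega^2$, so $R\le\frac34(b-a)\sqrt{KT}\,\bar\omega$.

If $\phi$ is Lipschitz near the endpoints and $r$ is small, then $\omega(u)\le\omega_r(u)+O(u)$. Subadditivity gives $\omega_r(u)\gtrsim u$ for bounded $u$. It also shows that a constant factor in the argument changes a modulus by at most a constant factor. The last two claims follow. ∎

***Theorem 2:*** Let $\phi_1,\dots,\phi_m$ be $C^2$ with positive derivatives on $[a,b]$, and let $\Gamma$ be given by (3).

1) If $\Gamma<1$, then $E_T(\Phi)\asymp K$.
2) If $\Gamma=1$, then $E_T(\Phi)\to\infty$ as $T\to\infty$. If the $\phi_i$ are also real analytic on $[a,b]$, then $E_T(\Phi)\asymp K+\ln T$.
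3) If $\Gamma>1$, then $E_T(\Phi)\asymp\sqrt{KT}$.

*Proof:*

*Upper bounds in 1) and 2).* Run (5), and put $V_j=\max_w[R_j(w)-\Psi(w)]$. For every $w$ and every $y(j)$,
$$R_j(w)\le R_{j-1}(w)+\tilde L(w,G_j,\hat s_j)-\tilde B(w,G_j)+\frac1{2T}.$$
The bracket in (5) is continuous, convex in $s$, and concave in $w$ by Lemma 2. The minimax theorem lets us minimize over $s$ first. This cancels $\tilde L$ against $\tilde B$, so the value of (5) is $V_{j-1}$. Thus $V_j\le V_{j-1}+1/(2T)$, and
$$\max_wR_T(w)\le\max\Psi-\min\Psi+\tfrac12.$$

*Upper bound in 3).* Run (6). The choice of $\hat y_j$ makes $\int_{\hat y_j}^{y(j)}G_j^TS_{j-1}\,d\tau\le0$. Hence $\int_a^b\|S_j\|_2^2\,d\tau$ grows by at most $b-a$ per step. Since the entries of $G_j$ sum to one,
$$R(\phi,\alpha^*)=\int_a^b(\alpha^*-\tau\mathbf 1)^TS_T(\tau)\,\phi'(\tau)\,d\tau\le(b-a)^{3/2}\|\phi'\|_{L^2[a,b]}\sqrt{KT}.\tag{10}$$

*Preparation for the lower bounds.* Theorem 1 applied to $\phi_1$ gives $E_T\gtrsim K$ in all cases, which completes 1).

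Now let $\Gamma\ge1$. After relabeling, some $y_0\in(a,b)$ satisfies
$$\kappa_2(y_0)-\kappa_1(y_0)=\Gamma\Big(\frac1{y_0-a}+\frac1{b-y_0}\Big).$$
We give zero weight to all other measures. For $a\le z_1<y_0<z_2\le b$ and $\beta\in[0,1]$, put
$$F_\beta(y)=\beta Q_1(y,z_1)+(1-\beta)Q_2(y,z_2).$$
Exactly one value $\beta_0$ gives $F_{\beta_0}'(y_0)=0$, and it lies in $(0,1)$. Differentiating again,
$$F_{\beta_0}''(y_0)=\beta_0\phi_1'(y_0)(y_0-z_1)\Big[\frac1{y_0-z_1}+\frac1{z_2-y_0}+\kappa_1(y_0)-\kappa_2(y_0)\Big].\tag{11}$$

*Lower bound in 3).* Since $\Gamma>1$, we can choose $z_1>a$ and $z_2<b$ that make (11) negative. Then $y_0$ minimizes no $F_\beta$.

Consider the set of $\beta$ for which $F_\beta$ has a minimizer in $[a,y_0]$, and the set for which it has one in $[y_0,b]$. These sets are closed, cover $[0,1]$, and contain $1$ and $0$, respectively. They therefore intersect. So some $F_\beta$ has two global minimizers $y_-<y_0<y_+$, and necessarily $0<\beta<1$.

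Take $\pi_1=\beta$, $\pi_2=1-\beta$, $\alpha_2=z_2\mathbf 1$, and the sliding segment for $\alpha_1$. Then $L(w(n),G(n),\cdot)=F_\beta$ and
$$L(w(n\pm1),G(n),y)=F_\beta(y)\mp\beta\Delta\phi_1(y).$$
Evaluating at $y_\pm$ shows that (8) applies with $g=\beta[\phi_1(y_+)-\phi_1(y_-)]/2>0$.

*Lower bound in 2).* Take $z_1=a$ and $z_2=b$, and write $F=F_{\beta_0}$. Now $F'(y_0)=F''(y_0)=0$. We let the weight of the first measure vary, and choose the input so that the minimizer stays at the flat point $y_0$.

Put $D=Q_1(\cdot,a)-Q_2(\cdot,b)$. Then $A=\min_{[a,b]}D'$ is positive. Let $\rho=\beta_0(b-a)/2$, and fix $r>0$ with
$$r\le\tfrac12\min(\beta_0,1-\beta_0),\qquad rD'(y_0)\le\rho\phi_1'(y_0).$$
Set $N=\lfloor\sqrt{T/2}\rfloor$ and $\Delta=r/N$.

Define $w(n)$ by $\pi_1=\beta_0+n\Delta$, $\pi_2=1-\pi_1$, and $\alpha_2=b\mathbf 1$. All entries of $\alpha_1$ equal $a$, except that the second rule of one pair has the entry $a+\rho/\pi_1$. Then $w(n)$ lies in $W$ and is affine in $n$. On that pair, take
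$$G(n)=(1-\xi_n,\ \xi_n),\qquad\xi_n=\frac{n\Delta D'(y_0)}{\rho\phi_1'(y_0)}\in[0,1].$$
With $H=D-D'(y_0)\phi_1/\phi_1'(y_0)$, we obtain
$$L_n:=L(w(n),G(n),\cdot)=F+n\Delta H,\qquad L(w(n\pm1),G(n),\cdot)=L_n\pm\Delta D.$$
We have $L_n'(y_0)=0$, and $L_n$ is convex in $s$. So $y_0$ is a global minimizer of $L_n$.

Let $\varpi$ be the modulus of continuity of $F''$, and let $C_1=\max|H''|$. Evaluate $L_n\pm\Delta D$ at points $y_0\mp u$ in $[a,b]$, with $u>0$. By Taylor's formula, the gap in Lemma 1 is at least
$$A\Delta u-\tfrac12\big(\varpi(u)+C_1n\Delta\big)u^2.\tag{12}$$
Fix $\sigma>0$ with $y_0\pm\sigma\in[a,b]$ and $(1+C_1)\sigma\le A$. Let $n_*$ be the least positive integer $n$ with $\varpi(\sigma/n)\le n\Delta$. For $n\ge n_*$, the choice $u=\sigma/n$ makes (12) at least $A\sigma\Delta/(2n)$. By (7),
$$E_T(\Phi)\ge\frac{A\sigma r}8\sum_{n_*\le n\le N/2}\frac1n\ge\frac{A\sigma r}8\ln\frac N{2n_*}.$$

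Since $\varpi(u)\to0$ as $u\to0$, we have $n_*=o(N)$, and so $E_T\to\infty$. In the analytic case, $\varpi(u)=O(u)$. Then $n_*=O(\sqrt N)$ and $E_T\gtrsim\ln T$ for large $T$. Together with $E_T\gtrsim K$, this completes 2). ∎

***Theorem 3:*** Let $\phi_1,\phi_2$ be $C^2$ with positive derivatives on $[a,b]$, and suppose that $\phi_2'/\phi_1'$ is not constant there. Consider any filter $\hat y_j=G_j^T\hat\alpha_{j-1}$ in which $\hat\alpha_{j-1}$ depends only on data before time $j$. On some data,
$$\max_{i,\alpha^*}R(\phi_i,\alpha^*)\ge cT,$$
where $c>0$ depends only on $\phi_1,\phi_2,a,b$.

*Proof:* Put $\lambda=\pi_2\phi_2'/(\pi_1\phi_1'+\pi_2\phi_2')$. For $\pi_2=1/2$, this is a nonconstant function $\lambda_0$. For $\pi_2=2/3$, it equals $2\lambda_0/(1+\lambda_0)$. These two functions cannot both be affine. Choose $\pi$ and points $y_1<y_2<y_3$ in $(a,b)$ such that the points $(y_l,\lambda(y_l))$ are not collinear.

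Put $z_l=y_l-\epsilon\lambda(y_l)$, with $\epsilon>0$ so small that $\epsilon\max|\lambda'|<1$ and $z_l,\,z_l+\epsilon\in[a,b]$. On one pair, let $\alpha_1=(z_1,z_3)$ and $\alpha_2=(z_1+\epsilon,z_3+\epsilon)$. The other entries are arbitrary. Call this mixture $w$, and choose $G(l)$ on the pair with $G(l)^T\alpha_1=z_l$.

On $[a,b]$, the derivative $\partial_yL(w,G(l),y)$ has the sign of $y-\epsilon\lambda(y)-z_l$. So $L(w,G(l),\cdot)$ strictly decreases up to $y_l$ and strictly increases afterwards.

The points $(z_l,y_l)$ are not collinear, whereas the points $(z_l,G(l)^T\hat\alpha)$ are collinear for every $\hat\alpha$. Each $\hat\alpha$ therefore misses some $y_l$ by at least a fixed amount. For that $l$,
$$L(w,G(l),G(l)^T\hat\alpha)-B(w,G(l))\ge3c$$
with a fixed $c>0$. The differences for the other two values of $l$ are nonnegative. Drawing the data independently and uniformly from the three pairs $(G(l),y_l)$ gives $\mathbb ER_T(w)\ge cT$. ∎

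The theorems have the following consequences for $C^2$ functions with positive derivatives.

1) A finite family admits bounded excess error if and only if each of its pairs does, because $\Gamma$ is a maximum over pairs.
2) On a large enough range, any two measures that are not proportional cost order $\sqrt{KT}$. Indeed, on $[y_0-Y,y_0+Y]$ we have $\Gamma\ge Y|\kappa_1(y_0)-\kappa_2(y_0)|/2$.
3) When $\Gamma>1$, two measures are as hard, in order, as all smooth measures with a common bound on $\|\phi'\|_{L^2}$, by (10).
4) When $\Gamma<1$, bounded excess error is attainable. Yet for two measures that are not proportional, every consequent update of [1] has linear excess error, whatever its nonlinearity, norm, and learning rate.

## IV. EXAMPLES

### A. First Example

Let $\phi(e)=\operatorname{sign}(e)|e|^\beta$ on $[-1,1]$, with $0<\beta<1$. This function satisfies the hypotheses of [1]. However, Theorem 1 gives
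$$E_T\asymp K^{(1+\beta)/2}\,T^{(1-\beta)/2}.$$
So no filter satisfies (1) with equal weights and an additive term independent of $T$.

### B. Second Example

Take the LMS and mixed-norm functions $\phi_1(e)=e$ and $\phi_2(e)=e+e^3$ on $[-Y,Y]$. Each alone has $E_T\asymp K$. For the two together,
$$\Gamma=\max_{0\le y\le Y}\frac{3y(Y^2-y^2)}{Y(1+3y^2)}.$$
The denominator minus the numerator is smallest at $y=Y/3$, where it equals $Y(1-5Y^2/9)$. Therefore
$$E_T\asymp\begin{cases}K,&Y<3/\sqrt5,\\ K+\ln T,&Y=3/\sqrt5,\\ \sqrt{KT},&Y>3/\sqrt5.\end{cases}$$

### C. Third Example

For the LMS and least-mean-fourth functions $e$ and $e^3$ on a positive range,
$$\Gamma=\frac{2(\sqrt b-\sqrt a)}{\sqrt b+\sqrt a}.$$
The three orders occur for $b<9a$, $b=9a$, and $b>9a$, respectively.

## V. SOME REMARKS

1) The growth in $T$ is caused by overlap. With a crisp partition, a filter can repeat the last measurement seen for the active rule. The sum then telescopes, and $R\le K(b-a)(\phi(b)-\phi(a))$ for every $\phi$ at once.

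2) The upper bounds use only that each $G_j$ is a probability vector. They therefore also cover the regressors $G(x(j),\theta_j)$ with adapted antecedents used in [1]. They extend to unbounded disturbances as well, since clipping $y(j)$ to $[a,b]$ cannot increase $P_\phi(y(j),G_j^T\alpha^*)$.

3) The lower bounds hold, with the same proofs, for the expected excess error of randomized filters.

4) In the upper bound at $\Gamma=1$, analyticity is used only for (9). For critical families that are merely $C^2$, we have proved divergence but have not determined its rate. The filters (2) and (5) are tuned to a known horizon.

## VI. CONCLUSION

For a function $\phi$ that is Lipschitz near the ends of the signal range, the weights in the unit-gain bound of [1] can be removed exactly when $\phi$ is Lipschitz on the whole range. One filter can do this for finitely many $C^2$ functions with positive derivatives exactly when $\Gamma<1$. For analytic functions, the excess error is logarithmic in $T$ at the threshold and of order $\sqrt{KT}$ beyond it. For measures that are not proportional, attaining these orders requires an output more general than that of a fuzzy model fixed before the input arrives.

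## APPENDIX
## OVERLAPPING PAIRS IN THE TAKAGI–SUGENO MODEL

Consider the trapezoidal or the clustering-based memberships of [1]. On each input, the membership functions are continuous and sum to one, and each equals one somewhere. Between the points where two consecutive functions equal one, only these two are nonzero. Rule strengths are products of memberships.

Suppose that some input has $P\ge2$ membership functions. Fix every other input at a point where one of its memberships equals one. The possible choices divide the rules into $K/P$ chains of length $P$, and consecutive rules in a chain form an overlapping pair. Hence there are $(K/P)\lfloor P/2\rfloor\ge K/3$ disjoint overlapping pairs.
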